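# An Elastic-Net Law for the Progress of Rounded Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest rounding in a short format such as BFloat16 cancels every update that is small relative to its weight. The lower bound of Zamirai et al. treats the case where all weights are stuck at once, so it scales with the smallest weight and fades as models grow. We ask how much the other weights can learn in unlimited time. We study full-batch gradient descent with exact gradients and rounded updates, ignoring underflow and overflow. For every convex $L$-smooth loss bounded below, every starting point and every step size at most $1/(2L)$, the total loss decrease equals the value of one elastic-net problem, up to universal constants in the value and the penalty.

We then consider least squares with Gaussian features and initial weights, $n$ samples, $d\gg n\log d$ weights, a small constant step size and small machine epsilon $\epsilon$. With probability at least $0.9$, a correction of relative size below $c\,\epsilon(\epsilon+n/d)$ is never learned. Yet with high probability, every correction up to a small constant size is learned to accuracy $O(\epsilon(\epsilon+n\log d/d))$. With enough overparameterization, the worst-case accuracy is therefore $\Theta(\epsilon^2)$. For Kahan summation with an exact error term, we prove a transition from failure to learning at size $\Theta(\epsilon^4)$.

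## 1 Introduction

Training with 16-bit weights saves memory and permits simpler hardware. Zamirai, Zhang, Aberger and De Sa [1] identified nearest rounding of the weight update as the main obstacle, and showed empirically that stochastic rounding and Kahan summation overcome it. Their Theorem 1 concerns losses whose sample gradients are $L$-Lipschitz and all vanish at a minimizer $w^*$. It says that SGD with step size $\alpha$ halts whenever

$$\|w-w^*\|\le \frac{\epsilon}{\alpha L+\epsilon}\,\min_j|w_j^*|. \tag{1}$$

The minimum makes this bound weak for large models. Floating-point numbers are dense near zero, and a large model has many weights near zero. Measurements of pure BFloat16 training find that a large share of the weights is frozen while the rest still move [3, 4].

In this paper we ask: *how far can (1) be improved once the weights that still move are taken into account?*

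Counting the movable weights does not answer this, because a few weights might do all the work if given enough steps. We use a bound that does not depend on time. A weight near $x$ moves only if its partial derivative is at least of order $\epsilon|x|/\alpha$. Moving it from $a$ to $b$ therefore uses up loss of order $(\epsilon/\alpha)\left|\int_a^b|x|\,dx\right|$, however many steps it takes. For convex losses, this cost determines the total progress up to constants.

Our contributions are as follows. All except Proposition 5 concern full-batch gradient descent.

- In Section 3.1, we bound the total loss decrease from above and below by the same elastic-net problem, on every smooth convex instance. This covers nearest rounding for $\alpha\le 1/(2L)$ and Kahan summation for $\alpha\le\epsilon/(4L)$.
- In Section 3.2, we determine the worst-case accuracy of nearest rounding on overparameterized Gaussian least squares, up to a logarithm in one of its two terms. It follows that the minimum in (1) cannot be replaced by a median.
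- In Section 3.3, we show in the same model that Kahan summation has its own threshold, of order $\epsilon^4$ at constant step size, which further overparameterization does not remove.

## 2 Preliminary

**Floating-Point Numbers.** Let $\mathbb F$ be the binary floating-point numbers with $p\ge2$ significand bits and unbounded exponent, and let $\epsilon=2^{-p}$. BFloat16 has $p=8$. Let $Q$ denote nearest rounding with a fixed tie rule. It is monotone, and

$$|Q(x)-x|\le\epsilon\min(|x|,|Q(x)|),\qquad |a-b|\ge\epsilon\max(|a|,|b|)\ \text{ for distinct }a,b\in\mathbb F. \tag{2}$$

**Update Rules.** Training starts at $w_0\in\mathbb F^d$ and proposes updates $u_t=-\alpha\nabla f(w_t)$. As in Theorem 1 of [1], these are computed exactly. They are applied to each coordinate by one of two rules.

- *Nearest rounding* sets $w'=Q(w+u)$.
- *Kahan summation* [7] keeps an error term $\xi$, initially zero, and sets
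$$y=Q(u-\xi),\qquad w'=Q(w+y),\qquad \xi'=w'-w-y.$$

The error $\xi'$ always lies in $\mathbb F$. The two rounded subtractions used in [1] compute it exactly when $|w|\ge|y|$, and exchanging $w$ and $y$ does so otherwise [8]. Our Kahan results concern this version, in which $\xi'$ is always exact.

Each rule has a *gain* $K$ and a *friction* $\theta=\epsilon/(K\alpha)$.

| Rule | $K$ | $\theta$ |
|---|---|---|
| Nearest rounding | $1$ | $\epsilon/\alpha$ |
| Kahan summation | $2/\epsilon$ | $\epsilon^2/(2\alpha)$ |

We write $\delta_t=w_t-w_0$, $\Delta_t=w_{t+1}-w_t$ and $x_+=\max(x,0)$. The letters $c$ and $C$ denote small and large universal constants, chosen separately for each result.

**A Motivating Heuristic.** Suppose the weights have size about one and each needs a correction of size $\rho$. Only those within $\rho/\theta$ of zero can move. They form a fraction $\rho/\theta$ of the model, and each travels about $\rho/\theta$ before it freezes. Their combined effect $(\rho/\theta)^2$ suffices only if $\rho\gtrsim\theta^2$. Fitting $n$ samples also takes about $n$ movable weights, which requires $\rho\gtrsim\theta n/d$. Section 3.2 makes both thresholds rigorous.

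## 3 How Much Small Weights Can Learn

This section states and interprets the results. The proofs are in Appendix A.

### 3.1 Characterizing the Total Progress

Define an elastic-net penalty [9], weighted by the initial magnitudes, and the best penalized decrease:

$$R(\delta)=\sum_j\Big(|w_{0,j}||\delta_j|+\tfrac12\delta_j^2\Big),\qquad G(\lambda)=\sup_{\delta\in\mathbb R^d}\big[f(w_0)-f(w_0+\delta)-\lambda R(\delta)\big].$$

For convex $f$, computing $G$ is a convex problem that involves no rounding.

**Theorem 1.** *Let $f$ be bounded below with $L$-Lipschitz gradient. Use either rule, with $K\alpha L\le1/2$. Then $f(w_t)$ is nonincreasing, $w_t$ converges to some $w_\infty$, and $D=f(w_0)-f(w_\infty)$ is at most $2G(\theta/40)$. If $f$ is also convex, then*

$$\frac{G(2\theta)}{121}\ \le\ D\ \le\ 2G\Big(\frac{\theta}{40}\Big)\ \le\ \frac{40}{\theta}\sum_j\Big(|\partial_jf(w_0)|-\frac{\theta}{40}|w_{0,j}|\Big)_+^2. \tag{3}$$

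Changing $\theta$ by a constant factor amounts to changing $p$ by a constant number of bits. Up to that change and a constant factor, the limit $2G(\theta/40)$ is thus attained on every convex instance. Unlike (1), it stays informative when some weights are zero.

The upper bounds on $D$ also hold for arbitrary step sizes in $[0,\alpha]$, which may vary with time and coordinate.

### 3.2 The Accuracy of Nearest Rounding

**Model.** Let $A\in\mathbb R^{n\times d}$ and $\zeta\in\mathbb R^d$ have independent standard normal entries, and let $w_0=Q(\zeta)$. For a fixed nonzero target $b\in\mathbb R^n$, set

$$r(w)=b-\tfrac1dA(w-w_0),\qquad f(w)=\tfrac d2\|r(w)\|^2,\qquad \rho_t=\|r(w_t)\|.$$

This is least squares with features $A/\sqrt d$, labels $\sqrt d\,b$, and output centered at initialization as in [10]. When $n\ll d$, the singular values of $A/\sqrt d$ are close to one. So $\rho_t$ is approximately the distance from $w_t$ to the minimizers divided by $\|w_0\|$, and $\rho_0$ is the relative size of the correction to be learned.

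Theorems 2–4 assume

$$d\ge2,\qquad 0<\alpha\le\tfrac1{18},\qquad \theta+\frac{n\log d}{d}\le c. \tag{A}$$

**Theorem 2.** *Use nearest rounding under (A). If $\rho_0\le c\,\theta(\theta+n/d)$, then with probability at least $0.9$ we have $f(w_t)\ge0.9f(w_0)$ for all $t$.*

**Theorem 3.** *Use nearest rounding under (A). With probability at least $1-1/d$, simultaneously for all targets with $\rho_0\le c$ and all $t\ge1/\epsilon$,*

$$\rho_t\le C\,\theta\Big(\theta+\frac{n\log d}{d}\Big).$$

When $d\ge n\log d/\theta$, the best accuracy that can be guaranteed over these targets is therefore $\Theta(\theta^2)$. For comparison, the smallest of $d$ Gaussian weights is about $1/d$, so the radius in (1) is of order $\theta d^{-3/2}$ in these units. The lower bound is a worst case over targets. We do not claim that every run started farther away stops at this level.

**The Minimum in (1) Cannot Become a Median.** Take $n=1$, so that gradient descent coincides with the batch-size-one SGD of [1]. Let $\alpha=1/18$, $d=\lceil1/\theta\rceil$ and $\rho_0=\theta$, and let $\epsilon\to0$.

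With high probability, the run starts at distance $\Theta(\sqrt\epsilon)$ from the minimizers. By Theorem 3, it ends within $O(\epsilon^{3/2}\log(1/\epsilon))$ of one of them. By Lemma 2 below, $\|\delta_t\|=O(1)$, so the minimizer nearest to each iterate has median weight magnitude $\Theta(1)$. By Lemma 1 below, no step halves $\rho_t$. The run therefore keeps moving at distances $o(\epsilon)$, where (1) with a median would require it to halt.

### 3.3 The Accuracy of Kahan Summation

Theorem 1 requires a small step size for Kahan summation, because many stored updates can be released at once. In the Gaussian model, few weights can move near the threshold, and constant step sizes are allowed.

**Theorem 4.** *Use Kahan summation under (A), and suppose $n\log d/d\le c\theta$. Let $\rho_0=M\theta^2$ with $0<M\le\theta^{-1/10}$. With probability at least $0.9$, the loss is nonincreasing, the weights converge, and*

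$$1-CM\ \le\ \frac{f(w_\infty)}{f(w_0)}\ \le\ CM^{-2/3}.$$

Almost nothing is learned when $M$ is small, and almost everything when $M$ is large within the stated range. The transition is at $\rho_0\asymp\epsilon^4/\alpha^2$.

**Comparison with Stochastic Rounding.** Stochastic rounding of $w+u$ is unbiased and has variance at most $2\epsilon|w+u||u|$. Round the coordinates independently, and assume (A) and $\rho_0\le1$. The usual bias–variance expansion, averaged over $A$ and $\zeta$, gives

$$\mathbb Ef(w_1)\le\Big(1-\alpha+C\alpha\frac{\epsilon n}{d\rho_0}\Big)f(w_0).$$

Take $\alpha=1/18$, a small constant $M$, and $d$ large. On the target of Theorem 4, one stochastically rounded step then gains more in expectation than Kahan summation ever gains on that theorem's event. The advantage of Kahan summation in the experiments of [1] can therefore reverse.

**Minibatches and Momentum.** A lower bound that does not fade with $d$ also holds for stochastic methods, with a weaker dependence on $n$. Let $a_j$ denote column $j$ of $A$.

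**Proposition 5.** *In the Gaussian model, apply either rule to any updates satisfying $|u_{t,j}|\le\alpha\|a_j\|\max_{s\le t}\rho_s$. If $\rho_0\le c\,\theta^2n^{-3/2}$, then with probability at least $0.9$ we have $f(w_t)\ge0.9f(w_0)$ for all $t$.*

This covers SGD on the sample losses $\frac d2r_i^2$, with any minibatches and any step sizes up to $\alpha$. It covers momentum $\mu$ with step sizes up to $(1-\mu)\alpha$.

## 4 Related Work

The closest lower bound is that of [1]. It allows stochastic gradients, which our Theorem 1 does not, but it requires every coordinate to be stuck. Xia et al. [2] give stagnation criteria for floating-point gradient descent, and organize their analysis around the cases where no coordinate or every coordinate stagnates. Error floors for stochastic rounding and error compensation are studied in [11, 12, 13].

It is known that small updates change only small weights. Singh [3] and Shiromani [4] compute the frozen share in pure BFloat16 training, and [5, 6] connect the same threshold to sparse updates in reinforcement learning. We know of no earlier two-sided bound on what the unfrozen weights achieve over unlimited time.

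Several of our tools are classical. The one-step decrease in Lemma 2 is the standard one for gradient projection onto a nonconvex set [14]. Paying for distance with loss underlies Ekeland's principle [15], rate-independent systems [16] and optimization with dry friction [17]. Our observation is that floating-point spacing supplies such a distance, with density $|x|$. The Gaussian width estimate in Theorem 2 follows the method of [19].

## 5 Conclusion

On smooth convex losses and for small enough steps, one elastic-net problem determines the total progress of rounded gradient descent up to constants. On heavily overparameterized Gaussian least squares at constant step size, learning sets in at corrections of order $\epsilon^2$ for nearest rounding and $\epsilon^4$ for Kahan summation.

Our constants are large, so these are scaling laws and not numerical predictions for $p=8$. Matching upper bounds for minibatch SGD, and for Kahan summation started far above its threshold, remain open.

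## References

1. P. Zamirai, J. Zhang, C. R. Aberger, C. De Sa. Revisiting BFloat16 training. arXiv:2010.06192.
2. L. Xia, S. Massei, M. E. Hochstenbach, B. Koren. On the influence of stochastic roundoff errors and their bias on the convergence of the gradient descent method with low-precision floating-point computation. arXiv:2202.12276.
3. S. Singh. Full-weight VLA fine-tuning without an fp32 master copy silently erases most updates. arXiv:2610.31859.
4. S. Shiromani. What a weight update buys: leverage across training stages. arXiv:2610.37719.
5. H. Zhu et al. The path not taken: RLVR provably learns off the principals. arXiv:2511.08567.
6. E. Miahi, E. Belilovsky. Understanding and exploiting weight update sparsity for communication-efficient distributed RL. arXiv:2602.03839.
7. W. Kahan. Further remarks on reducing truncation errors. *Commun. ACM*, 1965.
8. T. J. Dekker. A floating-point technique for extending the available precision. *Numer. Math.*, 1971.
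9. H. Zou, T. Hastie. Regularization and variable selection via the elastic net. *JRSS B*, 2005.
10. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
11. H. Li et al. Training quantized nets: a deeper understanding. arXiv:1706.02379.
12. M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101.
13. Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.
14. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
15. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
16. A. Mielke, T. Roubíček. *Rate-Independent Systems*. Springer, 2015.
17. S. Adly, H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM J. Optim.*, 2020.
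18. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
19. V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
20. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Under either rule and for any real update $u$, the change $\Delta=w'-w$ satisfies $\Delta^2\le2Ku\Delta$. If $\Delta\ne0$, then $\max(|w|,|w'|)\le2|u|/(\alpha\theta)$.*

*Proof.* For nearest rounding, $w'$ is at least as close to $w+u$ as $w$ is. So $|\Delta-u|\le|u|$, which is $\Delta^2\le2u\Delta$.

For Kahan summation, $Q(w-\xi)=w$ holds initially and is preserved, because $w'-\xi'=w+y$. If $u\ge0$, monotonicity gives $y\ge-\xi$ and hence $w'\ge w$. The case $u\le0$ is symmetric, so $u\Delta\ge0$.

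If $\Delta\ne0$, then $y\neq-\xi$. By (2) and the nearest-rounding case applied at $-\xi$,

$$\epsilon|y|\le|y+\xi|\le2|u|.$$

The same case applied at $w$ gives $|\Delta|\le2|y|\le4|u|/\epsilon=2K|u|$.

For either rule, the last claim follows from $\epsilon\max(|w|,|w'|)\le|\Delta|\le2K|u|$. ∎

Call step $s$ *stable* if

$$f(w_{s+1})\le f(w_s)+\langle\nabla f(w_s),\Delta_s\rangle+\frac{\|\Delta_s\|^2}{4K\alpha}.$$

**Lemma 2.** *Let $f$ be continuously differentiable and bounded below. If all steps $s<t$ are stable, then for these steps*

$$f(w_s)-f(w_{s+1})\ge-\tfrac12\langle\nabla f(w_s),\Delta_s\rangle\ge0,\qquad\text{and}\qquad f(w_0)-f(w_t)\ge\frac{\theta}{20}R(\delta_t). \tag{4}$$

*If all steps are stable, then $w_t$ converges, and $|\partial_jf(w_\infty)|\le2\theta|w_{\infty,j}|$ for every $j$.*

*Proof.* **The cost of moving.** Lemma 1 gives $\|\Delta_s\|^2\le-2K\alpha\langle\nabla f(w_s),\Delta_s\rangle$. This remains true for any coordinatewise step sizes in $[0,\alpha]$. Together with stability, it proves the first part of (4).

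Let $\Phi(a,b)=\left|\int_a^b|x|\,dx\right|$, which is a metric on $\mathbb R$. By (2), $(a-b)^2\ge\epsilon\Phi(a,b)$ for all $a,b\in\mathbb F$. Hence

$$f(w_s)-f(w_{s+1})\ge\frac{\|\Delta_s\|^2}{4K\alpha}\ge\frac\theta4\sum_j\Phi(w_{s,j},w_{s+1,j}). \tag{5}$$

We claim that $5\Phi(a,a+\delta)\ge|a||\delta|+\delta^2/2$. If $a\delta\ge0$, the right side equals $\Phi(a,a+\delta)$. Otherwise rescale to $a=1$ and $\delta=-x$ with $x>0$. The difference of the two sides is $4x-3x^2$ for $x\le1$ and $2x^2-6x+5$ for $x\ge1$, and both are positive.

Summing (5) over $s<t$ and using the triangle inequality now proves the second part of (4).

**The limit.** By (5), each sequence $w_{t,j}|w_{t,j}|$ has finite total variation. So $w_t$ converges, $\Delta_t\to0$, and $u_t\to u_\infty=-\alpha\nabla f(w_\infty)$. Fix a coordinate.

For nearest rounding, $|\Delta_t-u_t|\le\epsilon|w_{t+1}|$, so $|u_\infty|\le\epsilon|w_\infty|$.

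For Kahan summation, $|\xi_t|\le\epsilon|w_t|$, so $x_t=w_t-\xi_t$ is bounded. We have $x_{t+1}-x_t=y_t+\xi_t$ and $y_t=\Delta_t-\xi_{t+1}$. Therefore

$$|x_{t+1}-x_t-u_t|\le\epsilon|y_t|\le\epsilon|\Delta_t|+\epsilon^2|w_{t+1}|.$$

Averaging over $t<T$ and letting $T\to\infty$ gives $|u_\infty|\le\epsilon^2|w_\infty|$. In both cases $|u_\infty|\le2\alpha\theta|w_\infty|$. ∎

*Proof of Theorem 1.* Every step is stable, since $L/2\le1/(4K\alpha)$. Lemma 2 gives monotonicity, convergence and $\theta R(\delta_\infty)\le20D$. Using $\delta_\infty$ in the definition of $G$ gives $G(\theta/40)\ge D/2$.

Now let $f$ be convex. Then $f(w_0)-f(w_0+\delta)\le\sum_j|\partial_jf(w_0)||\delta_j|$. Maximizing one coordinate at a time gives

$$G(\lambda)\le\frac1{2\lambda}\sum_j\big(|\partial_jf(w_0)|-\lambda|w_{0,j}|\big)_+^2,$$

which proves the last inequality of (3).

For the first inequality, take any $\delta$. Convexity at $w_\infty$ and Lemma 2 give

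$$\begin{aligned}
f(w_\infty)-f(w_0+\delta)&\le2\theta\sum_j(|w_{0,j}|+|\delta_{\infty,j}|)(|\delta_{\infty,j}|+|\delta_j|)\\
&\le2\theta R(\delta)+6\theta R(\delta_\infty)\\
&\le2\theta R(\delta)+120D.
\end{aligned}$$

Add $D$ to both sides and take the supremum over $\delta$. This gives $G(2\theta)\le121D$. ∎

### A.2 Gaussian Estimates

We use two published facts about a $k\times l$ standard Gaussian matrix $\Gamma$. Each holds with probability at least $1-e^{-s^2/2}$.

- **(G1)** [20] $\|\Gamma\|\le\sqrt k+\sqrt l+s$.
- **(G2)** [18; see also 19] For a fixed closed subset $T$ of the unit sphere, $\min_{x\in T}\|\Gamma x\|\ge\sqrt{k-1}-\mathbb E\max_{x\in T}\langle h,x\rangle-s$, where $h$ is standard Gaussian.

By (2), $\mathbb P(|w_{0,j}|\le s)\le\mathbb P(|\zeta_j|\le(1+\epsilon)s)\le s$. So for $x\ge0$ and $\tau>0$,

$$\mathbb E\big(x-|w_{0,j}|/\tau\big)_+^2\le\int_0^x2v\,\tau(x-v)\,dv=\frac{\tau x^3}{3}. \tag{6}$$

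Assumption (A) forces $n\le d$ and makes $d$ as large as any required constant. Write $r_t=r(w_t)$, so that $\nabla f(w_t)=-A^\top r_t$. If $\|A\|\le3\sqrt d$, then $L\le9$, and every nearest-rounded step is stable.

Define $S(z,\tau)=\{j:|\zeta_j+a_j^\top z|\le\tau\}$.

**Lemma 3.** *There is a universal $C_1$ such that, under (A), the following holds with probability at least $1-1/d$. We have $\|A\|\le3\sqrt d$. For all $\|z\|\le1$, all unit vectors $q$ and all $\tau\in[C_1n\log d/d,\,1]$,*

$$\#\{j\in S(z,\tau):|a_j^\top q|\ge\tfrac14\}\ge\frac{\tau d}{320},\qquad\sum_{j\in S(z,\tau)}|a_j^\top q|\le36\tau d.$$

*Proof.* By (G1), the norm bound fails with probability at most $e^{-d/2}$. Fix $\|z'\|\le1$, a unit vector $q'$ and $\tau'>0$.

With probability at least $1/4$, both $|a_j^\top q'|\ge1/2$ and $|a_j^\top z'|\le1$. The density of $\zeta_j$ exceeds $1/20$ on $[-2,2]$. So for $\tau'\le1$, an index lies in $S(z',\tau')$ and has $|a_j^\top q'|\ge1/2$ with probability at least $\tau'/40$. By Chernoff's bound, at least $\tau'd/80$ indices do so, except with probability $e^{-\tau'd/320}$.

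Next, $\mathbb P(j\in S(z',\tau')\mid a_j)\le\tau'$ and $\mathbb Ee^{1+|a_j^\top q'|}<8$. The sum $\sum_{j\in S(z',\tau')}(1+|a_j^\top q'|)$ thus has exponential moment at most $e^{8\tau'd}$. It is at most $9\tau'd$, except with probability $e^{-\tau'd}$.

Take a union bound over $d^{-2}$-nets for $z'$ and $q'$, each of size at most $(3d^2)^n$, and over powers of two $\tau'\in[C_1n\log d/(4d),4]$. For large $C_1$, the total failure probability is below $1/d$.

Moving $z$ or $q$ to the net changes its inner product with any $a_j$ by at most $3d^{-3/2}\le\min(\tau/2,1/4)$. The first bound follows with $\tau'\in(\tau/4,\tau/2]$, and the second with $\tau'\in[2\tau,4\tau)$. ∎

### A.3 Proof of Theorem 2

By rotation invariance, assume $b=\rho_0e_1$. Let $g$ be the first row of $A$, and let $A'$ hold the other rows. Then $\nabla f(w_0)=-\rho_0g$. Theorem 1 and (4) apply except with probability $e^{-d/2}$. The hypothesis implies one of two cases.

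*Case I: $\rho_0\le2c\theta^2$.* Let $Z$ be the rightmost expression in (3). By (6) and $\mathbb E|g_j|^3<1.6$,

$$\mathbb EZ\le\frac{1600}{3\theta^2}\cdot1.6\,d\rho_0^3\le1710\,\frac{\rho_0}{\theta^2}\,f(w_0). \tag{7}$$

Since $D\le Z$, Markov's inequality proves the claim.

*Case II: $\rho_0\le2c\theta n/d$.* Suppose first that $n<100$. By Lemma 1, the first step moves weight $j$ only if $|w_{0,j}|\le2\rho_0|g_j|/\theta$. Some weight moves with probability at most $2d\rho_0/\theta\le400c$. If none moves, none ever does.

Now let $n\ge100$ and $\tau=20\rho_0/\theta$. Convexity gives $f(w_0)-f(w_t)\le\rho_0\langle g,\delta_t\rangle$. By (4), every $\delta_t$ therefore lies in the cone

$$\mathcal C=\Big\{\delta:\sum_j|w_{0,j}||\delta_j|\le\tau\langle g,\delta\rangle\Big\},$$

which is independent of $A'$. We may assume $\mathcal C\ne\{0\}$. For $\delta\in\mathcal C$ and any $h\in\mathbb R^d$,

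$$\langle h,\delta\rangle\le\langle h+g,\delta\rangle-\frac1\tau\sum_j|w_{0,j}||\delta_j|\le N(h)\|\delta\|,\qquad N(h)^2:=\sum_j\Big(|h_j+g_j|-\frac{|w_{0,j}|}{\tau}\Big)_+^2.$$

Let $h$ be an independent standard Gaussian vector. By (6), $\mathbb E[N(g)^2+N(h)^2]\le6\tau d\le240cn$. For small $c$, both $N(g)$ and $\mathbb E_hN(h)$ are then at most $\sqrt n/8$ with probability at least $0.95$.

Condition on such $g$ and $\zeta$, and apply (G2) to $A'$ with $s=3$. With probability at least $0.98$, all $\delta\in\mathcal C$ satisfy

$$\|A'\delta\|\ge\big(\sqrt{n-2}-\sqrt n/8-3\big)\|\delta\|\ge\tfrac12\sqrt n\,\|\delta\|\ge4\langle g,\delta\rangle.$$

With $x=\langle g,\delta_t\rangle/d\ge0$, we conclude that $\rho_t^2\ge(\rho_0-x)^2+16x^2\ge\frac{16}{17}\rho_0^2$. ∎

### A.4 Proof of Theorem 3

The weights that are near zero late in training need not have started there. We find them by comparing the weights with an unrounded sum of the same updates.

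Work on the event of Lemma 3, where $\rho_t$ is nonincreasing. Let $B\ge C_1$ be a large constant, and set

$$\kappa=\frac1{40960},\qquad\tau_t=\min\Big(1,\frac{\rho_t}{64\theta}\Big),\qquad\tau_*=B\Big(\theta+\frac{n\log d}d\Big).$$

Take $c\le1/B$, so that $\tau_*\le1$ and $\theta,\rho_0\le1/B$. We prove by induction that whenever $\tau_t\ge\tau_*$,

$$\rho_{t+1}\le(1-\kappa\alpha\tau_t)\rho_t. \tag{8}$$

Suppose $\tau_t\ge\tau_*$. Then $\rho_t\ge64B\theta^2$, so $\ell:=\log(1/\rho_t)\le2\log(1/\theta)$. By induction, (8) holds at all $s<t$.

**Elapsed time and path length.** Since $1/\tau_s\le1+64\theta/\rho_s$, inequality (8) gives

$$\kappa\alpha\rho_s\le\int_{\rho_{s+1}}^{\rho_s}\Big(1+\frac{64\theta}{\rho}\Big)d\rho\qquad(s<t). \tag{9}$$

Divide by $\rho_s$ and sum. With $H(\rho)=1+\log(1/\rho)+64\theta/\rho$, this gives $\kappa\alpha(s+1)\le H(\rho_s)$ for $s\le t$.

Let $z_s=\alpha\sum_{k<s}r_k$. Using $\epsilon=\alpha\theta$ and summing (9), we get for large $B$

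$$\epsilon(t+1)\le\frac{\theta+\theta\ell+1/B}{\kappa}\le\frac14,\qquad\|z_t\|\le\frac{\rho_0+64\theta\ell}{\kappa}\le1. \tag{10}$$

Since $H$ is decreasing, (9) also gives

$$\kappa^2\alpha^2\sum_{s<t}(s+1)\rho_s\le\int_{\rho_t}^1H(\rho)\Big(1+\frac{64\theta}\rho\Big)d\rho\le2+64\theta\Big(2\ell+\frac{\ell^2}2\Big)+\frac{64}B\le3. \tag{11}$$

**Weights near zero.** Fix $j$. Let $v_s=\zeta_j+a_j^\top z_s$ and $\eta_s=|w_{s,j}-v_s|$. Then $v_{s+1}=v_s+u_{s,j}$, and (2) gives

$$\eta_0\le\epsilon|v_0|,\qquad\eta_{s+1}\le(1+\epsilon)\eta_s+\epsilon|v_{s+1}|.$$

By (10), $(1+\epsilon)^t\le2$, so $\eta_t\le2\epsilon\sum_{s\le t}|v_s|$. Also $|v_s|\le|v_t|+\alpha\sum_{s\le k<t}|a_j^\top r_k|$. Therefore

$$|w_{t,j}|\le\tfrac32|v_t|+2P_j,\qquad P_j:=\theta\alpha^2\sum_{k<t}(k+1)|a_j^\top r_k|.$$

Let $S=S(z_t,\tau_t)$. Apply the second bound of Lemma 3 to each direction $r_k/\rho_k$, and use (11). This gives $\sum_{j\in S}P_j\le108\,\theta\tau_td/\kappa^2$. The number of $j\in S$ with $P_j>\tau_t$ is thus at most

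$$\frac{108\,\theta d}{\kappa^2}\le\frac{108\,\tau_td}{B\kappa^2}\le\frac{\tau_td}{640}.$$

Now apply the first bound of Lemma 3 with $q=r_t/\rho_t$. At least $\tau_td/640$ indices satisfy both

$$|w_{t,j}|\le4\tau_t\le\frac{\rho_t}{16\theta}\qquad\text{and}\qquad|u_{t,j}|\ge\frac{\alpha\rho_t}4.$$

**Descent.** For these indices $\epsilon|w_{t,j}|\le|u_{t,j}|/4$, so (2) gives $|\Delta_{t,j}-u_{t,j}|\le|u_{t,j}|/2$. Hence $u_{t,j}\Delta_{t,j}\ge\alpha^2\rho_t^2/32$. All other indices have $u_{t,j}\Delta_{t,j}\ge0$. By (4),

$$f(w_t)-f(w_{t+1})\ge\frac1{2\alpha}\cdot\frac{\tau_td}{640}\cdot\frac{\alpha^2\rho_t^2}{32}=2\kappa\alpha\tau_tf(w_t).$$

This proves (8) and completes the induction.

By (10), $\tau_t\ge\tau_*$ is impossible for $t\ge1/\epsilon$. For such $t$ we have $\tau_t<\tau_*\le1$, and so $\rho_t<64\theta\tau_*$. ∎

### A.5 Proof of Theorem 4

Let $k=\lceil114\,\theta^{3/5}d\rceil$, and write $A_S$ for the columns of $A$ indexed by $S$. For small $c$, the following four events hold together with probability at least $0.9$.

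1. The event of Lemma 3 holds.
2. At most $2\theta^{3/5}d$ weights have $|w_{0,j}|\le\theta^{3/5}$. This is Chernoff's bound.
3. The rightmost expression in (3) is at most $CMf(w_0)$. This follows from (7) and Markov's inequality.
4. $\|A_S\|^2\le\sqrt\theta\,d$ whenever $|S|\le k$. Indeed, (G1) with $s^2=4k\log(3d/k)$ and a union bound give $\|A_S\|^2/d=O(n/d+\theta^{3/5}\log(1/\theta))$, except with probability $1/d$.

**Every step is stable.** Suppose all steps before $t$ are stable. By (4),

$$\|\delta_t\|^2\le20d\rho_0^2/\theta,\qquad\|\nabla f(w_t)\|^2\le9d\rho_0^2. \tag{12}$$

By Lemma 1, weight $j$ moves at step $t$ only if $|w_{0,j}|\le\beta_j$, where $\beta_j=|\delta_{t,j}|+2|\partial_jf(w_t)|/\theta$. By (12),

$$\|\beta\|^2\le112\,d\rho_0^2/\theta^2\le112\,\theta^{9/5}d.$$

So at most $112\,\theta^{3/5}d$ indices have $\beta_j>\theta^{3/5}$. By event 2, at most $k$ weights move.

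Since $\alpha\le1/18$, we have $\sqrt\theta\ge3\epsilon$. By event 4, the second-order term of $f$ satisfies

$$\frac{\|A\Delta_t\|^2}{2d}\le\frac{\sqrt\theta}2\|\Delta_t\|^2\le\frac{\theta}{4\epsilon}\|\Delta_t\|^2=\frac{\|\Delta_t\|^2}{4K\alpha}.$$

Thus step $t$ is stable, and Lemma 2 applies in full.

**Lower bound on the loss.** The proof of Theorem 1 used its step-size condition only to establish stability. So (3) holds, and event 3 gives $f(w_\infty)\ge(1-CM)f(w_0)$.

**Upper bound on the loss.** By monotonicity we may assume $M\ge1$. Let $\tau=\rho_\infty/(64\theta)$, which is at most one. If $\tau<\theta$, then $\rho_\infty\le64\rho_0/M$, and we are done.

Otherwise, apply Lemma 3 with $z=0$ and $q=r_\infty/\rho_\infty$. At least $\tau d/320$ indices have $|w_{0,j}|\le2\tau$ and $|\partial_jf(w_\infty)|\ge\rho_\infty/4$. By Lemma 2, each has $|w_{\infty,j}|\ge8\tau$, and hence $|\delta_{\infty,j}|\ge6\tau$. Now (12) gives

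$$\frac{36\,\tau^3d}{320}\le\frac{20d\rho_0^2}{\theta}=20dM^2\theta^3.$$

Thus $\rho_\infty\le CM^{2/3}\theta^2=CM^{-1/3}\rho_0$. Squaring finishes the proof. ∎

### A.6 Proof of Proposition 5

Define

$$\beta_j=\frac{4\|a_j\|\rho_0}{\theta},\qquad Y=\frac2d\sum_j\|a_j\|\,\beta_j\,\mathbf 1\{|w_{0,j}|\le\beta_j\}.$$

Since $\mathbb E\|a_j\|^3\le(3n^2)^{3/4}$, we have $\mathbb EY\le73\,n^{3/2}\rho_0^2/\theta^2$. For small $c$, Markov's inequality gives $Y\le\rho_0/20$ with probability at least $0.9$.

On this event, suppose $\rho_s\le2\rho_0$ for all $s<t$. By Lemma 1, every move of weight $j$ before time $t$ starts and ends in $[-\beta_j,\beta_j]$. Hence $|\delta_{t,j}|\le2\beta_j\mathbf 1\{|w_{0,j}|\le\beta_j\}$, and

$$\|r_t-r_0\|\le Y\le\rho_0/20.$$

By induction this holds for all $t$, so $f(w_t)\ge0.95^2f(w_0)\ge0.9f(w_0)$. ∎
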